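# Delaunay Triangulations of Samples from Generic Smooth Manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how large the Delaunay triangulation of $n$ points can be when they form a dense, well-separated sample of a fixed compact manifold in $\mathbb R^d$ that is generic in the $C^\infty$ topology. For hypersurfaces the size is $O(n\log n)$ if $d\le4$. This bound fails by a power of $n$ for every $d\ge5$, even for generic convex hypersurfaces. The best exponent valid for generic hypersurfaces is $\frac14(6d)^{1/3}+O(d^{1/4})$, and for generic $k$-manifolds with $d=O(k)$ it is $\Theta(d^{1/3})$. Small random weights, together with a bounding simplex, restore near-linear expected size on every smooth hypersurface.

## 1 Introduction

Many algorithms that recover a shape from a point sample begin by building its Delaunay triangulation or Voronoi diagram [2, 8]. For $n$ points in $\mathbb R^d$ these structures can have size $\Theta(n^{\lceil d/2\rceil})$, but the standard examples lie on curves. In their paper on manifold reconstruction, Cheng, Dey and Ramos [8, footnote 2] suggest that the worst case may be smaller for an $(\varepsilon,\delta)$-sample, that is, a dense and well-separated sample of a smooth $k$-manifold. This size governs the running time of their basic algorithm.

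The question is well studied for surfaces in $\mathbb R^3$. Erickson [9, 10] proved that the size is $O(n^{3/2})$ on a fixed surface and that a cylinder attains this bound. Attali and Boissonnat [4] obtained a linear bound for polyhedral surfaces. Attali, Boissonnat and Lieutier [5] showed that the cylinder is exceptional: on a generic smooth surface the size is $O(n\log n)$. In higher dimensions, Amenta, Attali and Devillers [1] found the worst-case exponent for $k$-dimensional polyhedra. It is $(d+1-\lceil\frac{d+1}{k+1}\rceil)/k$, which is at most $d/k$ and equals one when $k=d-1$. These results lead one to expect near-linear size on generic hypersurfaces in every dimension.

In this paper we show that this expectation is correct in dimension four and wrong in every higher dimension. We also find how the true exponent grows. The main theorem is as follows; the terms are defined in Section 2.

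**THEOREM 1.1.** *Let $E_d=\frac14(6d)^{1/3}$. There is an absolute constant $C$ such that the following hold.*

*(i) For $1\le k<d$, every $(\varepsilon,\delta)$-sample of a generic $k$-manifold in $\mathbb R^d$ has a Delaunay triangulation of size $O\big(n^{(d/k)(E_d+Cd^{1/4})}\big)$.*

*(ii) For $d^{2/3}\le k<d$, every isotopy class of $k$-manifolds in $\mathbb R^d$ contains a nonempty open set of manifolds that have, for all small $\varepsilon$, an $(\varepsilon,\varepsilon/3)$-sample with a Delaunay triangulation of size $\Omega(n^{E_d-C})$.*

Thus the exponent is $(1+o(1))E_d$ whenever the codimension is $o(d)$. The second theorem locates the dimension at which near-linear size is lost.

**THEOREM 1.2.**

*(i) For $d\le4$, every $(\varepsilon,\delta)$-sample of a generic hypersurface in $\mathbb R^d$ has a Delaunay triangulation of size $O(n\log n)$.*

*(ii) For $d\ge5$, a generic convex hypersurface of positive curvature has, for all small $\varepsilon$, an $(\varepsilon,\varepsilon/3)$-sample with a Delaunay triangulation of size*
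$$\Omega\big(n^{1+(\lceil d/2\rceil-2)/(2d-2)}\big).$$
*So does every ellipsoid with distinct axis lengths. For $d=5$ the exponent is $9/8$.*

Weights are used in [7, 8] to remove slivers. We observe that they also remove the effect above.

**THEOREM 1.3.** *Add to an $(\varepsilon,\delta)$-sample of any smooth $k$-manifold the corners of a fixed simplex that contains the manifold in its interior. Give the points independent exponential squared weights of mean $\varepsilon^2/\ln^2n$. For each fixed $\omega>0$, weight property $[\omega]$ holds with probability $1-o(1)$. The weighted Delaunay triangulation has expected size $O(n^{d/k}\log^dn)$, and $O(n\log^{d+1}n)$ if $k=d-1$.*

The cube root arises as follows. An empty sphere can follow a manifold to third order in $r$ directions. This takes about $r^3/6$ conditions, and tangent spheres have $d$ parameters, so such contacts survive perturbation up to $r\approx(6d)^{1/3}$. About $\varepsilon^{-r/2}$ sample points then fit within distance $\varepsilon^2$ of the sphere. Their remaining tangent coordinates are free at scale $\varepsilon$, and we use them to build a cyclic polytope. The main work in the upper bound is to show that no empty sphere gathers substantially more points.

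Reserving a thin strip of the manifold for specially placed points is an idea of Erickson [9]. The analysis of generic contacts follows the approach of [5, 12], and our covering argument is of the kind developed in [15].

The results have limits. The two bounds of Theorem 1.1 are far apart when $d/k$ is large. The lower bounds use specially chosen samples, and all constants depend on the manifold. Genericity always refers to the $C^\infty$ topology, and we make no claim about coarser topologies.

**Contents.** Section 2 fixes notation. Sections 3 and 4 prove the upper bound of Theorem 1.1, and Sections 5 and 6 prove the lower bound. Sections 7–9 study ridges and prove Theorem 1.2. Section 10 treats weights.

## 2 Definitions and Preliminaries

**Sampled Manifold.** $\mathcal M\subset\mathbb R^d$ is a compact embedded $C^\infty$ manifold of dimension $k$ without boundary. A property is *generic* if it holds on an open and dense set of embeddings in the $C^\infty$ topology. The distance from $x\in\mathcal M$ to the medial axis is $\operatorname{lfs}(x)$. This function is positive and 1-Lipschitz.

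**$(\varepsilon,\delta)$-Sampling.** A set $S\subset\mathcal M$ is an *$(\varepsilon,\delta)$-sample* if each $x\in\mathcal M$ is within $\varepsilon\operatorname{lfs}(x)$ of $S$, and $\|p-q\|\ge\delta\operatorname{lfs}(p)$ for distinct $p,q\in S$. We fix $\mathcal M$ and the ratio $\varepsilon/\delta$, let hidden constants depend on them, and take $\varepsilon$ small. Then $S$ is $O(\varepsilon)$-dense and $\Omega(\varepsilon)$-separated, and $n=|S|=\Theta(\varepsilon^{-k})$.

**Spheres.** Let $\mathcal F$ be the $(d+2)$-dimensional space of functions $a\|x\|^2+\langle b,x\rangle+c$, with the Euclidean norm on coefficients. These are the affine functions of the lifted point $(x,\|x\|^2)$. The Delaunay simplices of $S$ are faces of the convex hull $P(S)$ of the lifted points, and the *size* of the triangulation is their number. Ties are broken by an arbitrary infinitesimal motion of the points, so $P(S)$ is a simplicial $(d+1)$-polytope.

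An affinely independent set $\sigma\subset S$ is *exposed* if some $f\in\mathcal F$ with $a>0$ vanishes on $\sigma$ and is positive on $S\setminus\sigma$. This condition is stable under small motions. Hence an exposed set is a Delaunay simplex however ties are broken.

**Contacts.** Let $\mathcal K$ be the compact set of unit functions in $\mathcal F$ that are nonnegative on $\mathcal M$. A *contact* is a pair $(f_0,x_0)\in\mathcal K\times\mathcal M$ with $f_0(x_0)=0$. We identify positive multiples of a function when convenient. The *corank* $r$ of the contact is the dimension of the kernel of the Hessian of $f_0|_{\mathcal M}$ at $x_0$. If the ambient gradient $\nabla f_0(x_0)$ is zero, then $f_0$ is a multiple of $\|x-x_0\|^2$ and $r=0$.

Parametrize $\mathcal M$ near $x_0$ by orthonormal coordinates $(t,y)\in\mathbb R^r\times\mathbb R^{k-r}$ of its tangent space, with $t$ along the kernel. For $f$ near $f_0$, write $F(t,y)$ for $f|_{\mathcal M}$. Then $F(t,\cdot)$ has a unique minimizer $Y(t)$ near $0$. We call $G(t)=F(t,Y(t))$ the *reduced function*. Both $Y$ and $G$ are smooth in $(t,f)$, and
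$$F(t,y)=G(t)+\Theta(\|y-Y(t)\|^2).\tag{1}$$

For $f=f_0$ we have $Y(t)=O(\|t\|^2)$, and $G$ has no terms of degree at most two. Since $G\ge0$, its cubic term also vanishes. This term is the cubic term of $F$ restricted to the kernel. The next term of $G$ is the *quartic of the contact*. It equals the quartic term of $F$ on the kernel plus a function of the lower terms of $F$.

**Semialgebraic Sets.** We use the following standard facts [6]. Projection and closure do not increase dimension, and the boundary of a semialgebraic subset of $\mathbb R^r$ has dimension less than $r$. A projection has a semialgebraic section over its image. Semialgebraic functions are smooth off a set of lower dimension. These operations, and differentiation, preserve bounded description complexity. A set of bounded complexity has $O(1)$ components, and a univariate function of bounded complexity has $O(1)$ intervals of monotonicity.

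**Contact Sets.** Fix a large constant $C_0$. The *contact set* of $f\in\mathcal K$ is
$$N(f)=\{x\in\mathcal M: f(x)\le C_0\varepsilon^2\}.$$

**LEMMA 1.**

*(i) The vertices of each proper face of $P(S)$ lie in $N(f)$ for some $f\in\mathcal K$.*

*(ii) The gradient of $f|_{\mathcal M}$ is $O(\varepsilon)$ on $N(f)$.*

*Proof.* Take a unit $g\in\mathcal F$ that vanishes on the face and is nonnegative on $S$. A minimum point of $g|_{\mathcal M}$ is a critical point and is within $O(\varepsilon)$ of $S$. So $g\ge-O(\varepsilon^2)$ on $\mathcal M$. Adding a constant and normalizing gives (i). For (ii), a nonnegative function $F$ on $\mathcal M$ with bounded second derivatives satisfies $\|\nabla F\|^2=O(F)$. ∎

## 3 Generic Contacts

In this section we restrict the corank and the quartic of a contact.

A *tangency* consists of a jet of an embedding, of some fixed order, and a unit $f\in\mathcal F$ such that, at the base point, $F$ and $\nabla F$ vanish and $\nabla f\ne0$. Since $f$ can serve as an ambient coordinate there, the jet of $F$ is a submersive function of the jet of the embedding. Codimensions of conditions on $F$ can therefore be computed from its Taylor coefficients.

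**LEMMA 2.** *Let $\Sigma$ be a semialgebraic set of tangencies that is invariant under reparametrization and has codimension greater than $d$ among all tangencies. Then a generic manifold has no tangency in $\Sigma$.*

*Proof.* Being a tangency takes $k+1$ conditions, and $f$ has $d+1$ parameters. So the jets of embeddings that occur in $\Sigma$ form a set of codimension greater than $k$, as does the closure of this set. By Thom's jet transversality theorem [11], a dense set of embeddings avoids the closure. This set is open because $\mathcal M$ is compact. ∎

Let $s$ be the least integer with $\binom{s+4}{4}>3d$, so that $s=O(d^{1/4})$. Call a polynomial $g$ of degree at most four on $\mathbb R^r$ *flat* if $\nabla g(t)=O(\|t\|^4)$ along some germ of an $s$-dimensional submanifold through $0$. Let $\mathcal Q_r$ be the closure of the set of quartic terms of flat polynomials. It is invariant under linear changes of variables, and it is empty if $r<s$.

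**LEMMA 3.** *If $\binom{r+3}{3}\le2d$, then $\mathcal Q_r$ is semialgebraic and has codimension greater than $d$ among quartic forms.*

*Proof.* Only the 3-jet of the submanifold matters. After permuting coordinates, write $t=(u,v)\in\mathbb R^s\times\mathbb R^{r-s}$ and take the submanifold to be $v=h(u)$, where $h$ is a cubic polynomial map with $h(0)=0$.

Substituting $v+h(u)$ for $v$ and truncating is a linear automorphism of the polynomials of degree at most four. We call it *straightening*. Flatness along the graph of $h$ says exactly that, after straightening, the coefficients of
$$u^\alpha\quad(1\le|\alpha|\le4)\qquad\text{and}\qquad u^\alpha v_i\quad(|\alpha|\le3)\tag{2}$$
vanish. The second group has at least as many members as $h$ has coefficients. So the flat polynomials form a semialgebraic set of codimension at least $\binom{s+4}{4}-1$.

The constant term is unconstrained. Discarding it and the $\binom{r+3}{3}-1$ terms of degrees one to three leaves codimension at least $\binom{s+4}{4}-\binom{r+3}{3}>d$. ∎

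**LEMMA 4.** *On a generic manifold, every contact has corank $r$ with $\binom{r+1}{2}+\binom{r+2}{3}\le d$, and its quartic is not in $\mathcal Q_r$. In particular $r\le(6d)^{1/3}$.*

*Proof.* Corank $r$ takes $\binom{r+1}{2}$ conditions, and the vanishing of the cubic term on the kernel takes $\binom{r+2}{3}$ more. Lemma 2 gives the inequality. It follows that $\binom{r+3}{3}\le d+r+1\le2d$. For fixed lower terms of $F$, the quartic of the contact is a surjective affine function of the quartic term of $F$. Now apply Lemmas 3 and 2. ∎

## 4 Contact Set Size

In this section we bound the number of sample points in a contact set. The bound must be uniform in $f$, including functions that approach a degenerate contact as $\varepsilon\to0$. We begin with a covering lemma.

**LEMMA 5.** *Let $A\subset[-1,1]^r$ be a compact semialgebraic set of bounded complexity, and let $0<\rho\le1$. If no projection of $A$ to $s$ of the coordinates contains a ball of radius $\rho$, then $O(\rho^{1-s})$ balls of radius $\rho$ cover $A$.*

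*Proof.* We use induction on $r$. The case $r<s$ is trivial. If $r\ge s$, then $A$ contains no ball of radius $\rho$, so it lies within $\rho$ of its boundary $B\subset A$. Choose a grid of spacing $\rho$ with no vertex on $B$. It suffices to count the grid cubes that meet $B$.

Each such cube has a minimal face that meets $B$. This face has positive dimension, and its relative boundary misses $B$. So it contains a whole component of the intersection of $B$ with the grid flat that it spans. Each flat has $O(1)$ components, and each component is used by $O(1)$ cubes.

A grid flat of positive dimension that meets $A$ projects, along one of its coordinate directions, to a grid flat that meets the corresponding projection of $A$. The $r$ projections of $A$ satisfy the hypothesis. By induction they meet $O(\rho^{1-s})$ grid flats. ∎

**LEMMA 6.** *Let $\mathcal M$ be generic and put $R=(6d)^{1/3}$. For any fixed $C_0$, every contact set contains $O(\varepsilon^{-(R+s)/2})$ sample points.*

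*Proof.* Cover $\mathcal M$ by $O(\varepsilon^{-1/2})$ patches of diameter $\varepsilon^{1/(2k)}$. We show that each patch holds $O(\varepsilon^{-(R+s-1)/2})$ sample points of $N(f)$.

Suppose not. Then there is a sequence of samples, functions and patches, with $\varepsilon\to0$, along which the count divided by this bound tends to infinity. Pass to a subsequence along which the functions and patches converge to a contact $(f_0,x_0)$, of corank $r\le R$. We shall show that its quartic is in $\mathcal Q_r$, contradicting Lemma 4.

*A large set with small gradient.* By (1), each counted point $(t,y)$ has $G(t)=O(\varepsilon^2)$ and $\|y-Y(t)\|=O(\varepsilon)$. So a ball of radius $\sqrt\varepsilon$ in the $t$-space accounts for $O(\varepsilon^{-r/2})$ of these points. Since $G\ge0$, a minimizer $t'$ of $G(t')+\varepsilon\|t'-t\|^2$ satisfies
$$\|t'-t\|=O(\sqrt\varepsilon),\qquad\|\nabla G(t')\|=O(\varepsilon^{3/2}).$$
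All these minimizers lie in a closed ball of radius $O(\varepsilon^{1/(2k)})$. On this ball replace $G$ by its Taylor polynomial $\tilde G$ of degree $4k+4$. This changes the gradient by $O(\varepsilon^2)$ and the fourth derivatives by $o(1)$.

Let $A$ be the part of the ball where $\|\nabla\tilde G\|\le C_1\varepsilon^{3/2}$, with $C_1$ large enough to include the minimizers. The number of balls of radius $\sqrt\varepsilon$ needed to cover $A$, divided by $\varepsilon^{(1-s)/2}$, tends to infinity. By Lemma 5, some projection of $A$ to $s$ coordinates contains a ball $B$ of radius $\rho=L\sqrt\varepsilon$, where $L\to\infty$. Let $\phi:B\to A$ be a semialgebraic section of this projection.

*A point with controlled derivatives.* Let $\psi$ be a semialgebraic function of bounded complexity on a subset of $B$, with $|\psi|\le b$. Its variation on each coordinate line is $O(b)$. Hence $\int\|\nabla\psi\|=O(b\operatorname{vol}(B)/\rho)$. By Markov's inequality,
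$$\|\nabla\psi\|=O(b/\rho)\tag{3}$$
outside any prescribed constant fraction of $B$.

On a constant fraction of $B$, one fixed set $u$ of $s$ coordinates gives the largest minor of $D\phi$. There the image of $\phi$ is locally a graph $v=h(u)$, and the entries of $Dh$ are at most one in absolute value by Cramer's rule. The coordinates of $B$ are among $(u,v)$, so their derivatives with respect to $u$ are bounded. Thus (3) also bounds derivatives with respect to $u$.

Apply (3) twice in succession to the entries of $Dh$, and three times to those of $\nabla\tilde G\circ\phi$, discarding a small fraction of $B$ each time. We obtain a point $t^*\in A$ at which
$$D^ih=O(\rho^{1-i})\quad(1\le i\le3),\qquad D_u^i\big[\nabla\tilde G(u,h(u))\big]=O(\varepsilon^{3/2}\rho^{-i})\quad(0\le i\le3).$$

*The limit.* Let $g$ be the Taylor polynomial of degree four at $0$ of $\rho^{-4}\tilde G(t^*+\rho t)$. Its lower terms may be unbounded, but its quartic term converges to the quartic of the contact, because $f\to f_0$ and $t^*\to0$.

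In the rescaled coordinates the graph has a bounded 3-jet, and the 3-jet of $\nabla g$ along it is $O(L^{-3})$. Hence straightening and its inverse have bounded norms, and the coefficients (2) of the straightened polynomial are $O(L^{-3})$. Setting them to zero changes $g$ by $O(L^{-3})$ and makes it flat. So the limiting quartic is in $\mathcal Q_r$. ∎

*Proof of Theorem 1.1(i).* Cover $\mathcal K$ by $O(\varepsilon^{-2(d+1)})$ balls of radius $\varepsilon^2$ centered in $\mathcal K$. By Lemma 1, after enlarging $C_0$, every proper face of $P(S)$ has its vertices in $S'=S\cap N(f)$ for one of the centers $f$. It is then a face of $P(S')$, which has $O(|S'|^{\lceil d/2\rceil})$ faces by the Upper Bound Theorem [16]. By Lemma 6 the total is $O(n^e)$, where
$$e=\frac1k\Big(2(d+1)+\Big\lceil\frac d2\Big\rceil\frac{R+s}{2}\Big)=\frac dk\big(E_d+O(d^{1/4})\big).\qquad∎$$

## 5 Sample Completion

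Both lower bounds place some points by hand and keep all other points out of a forbidden region. Call $W\subset\mathcal M$ *thin* if each point of $\mathcal M$ is within $\frac\varepsilon4\min\operatorname{lfs}$ of a point of $\mathcal M\setminus W$.

**LEMMA 7.** *Let $W$ be thin, and let the points of $S_0\subset\mathcal M$ be at least $\varepsilon\max\operatorname{lfs}$ apart. Then $S_0$ extends to an $(\varepsilon,\varepsilon/3)$-sample whose additional points avoid $W$.*

*Proof.* As long as some $x\notin W$ is farther than $\frac\varepsilon2\operatorname{lfs}(x)$ from the current set, add it. The process ends by compactness. Since $\operatorname{lfs}$ is 1-Lipschitz, every $x\in\mathcal M$ is then within $(\frac34+o(1))\varepsilon\operatorname{lfs}(x)$ of the set, and any two of its points $p,q$ are at least $(\frac12-o(1))\varepsilon\operatorname{lfs}(p)$ apart. ∎

## 6 Contacts of Large Corank

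We first construct contacts that survive perturbation, and then sample them.

**LEMMA 8.** *Let $1\le r<k$ and $\binom{r+3}{3}\le d$. Every isotopy class contains a nonempty open set of manifolds with the following property. Some $f\in\mathcal F$ with $a>0$ is positive on $\mathcal M$ except at one point. Near that point, affine functions $(t,y)\in\mathbb R^r\times\mathbb R^{k-r}$ on $\mathbb R^d$ give coordinates on $\mathcal M$ in which $F=\Theta(\|t\|^4+\|y\|^2)$.*

*Proof.* Write $x=(t,y,z,x_d)$ with $z\in\mathbb R^{d-k-1}$, and let $f_0=\|x\|^2-1$. Let the $d-1-r$ components of $(U(t),V(t))\in\mathbb R^{k-r}\times\mathbb R^{d-k-1}$ list all monomials of degrees two and three in $t$, followed by zeros. The hypothesis says that there is room for them. Define a patch near $x_0=(0,0,0,1)$ by setting $z=V(t)$ and choosing $x_d>0$ so that
$$F=\|y-U(t)\|^2+\|t\|^4.$$

Move any given manifold rigidly into the halfspace $x_d\ge1$ so that it passes through $x_0$ with tangent space parallel to the $(t,y)$-space. Then $f_0>0$ on it except at $x_0$. Near $x_0$ it is a graph, described by two functions $z$ and $F$ of $(t,y)$. Blend these with the functions of the patch, using a cutoff supported in a small neighborhood. This is an isotopy, and $F$ stays positive away from $x_0$. The resulting manifold $\mathcal M_0$ agrees with the patch near $x_0$.

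On $\mathcal M_0$, the reduced function of $f_0+c+\langle b_1,t\rangle+\langle b_2,y\rangle+\langle b_3,z\rangle$ is
$$\|t\|^4+c-\tfrac14\|b_2\|^2+\langle b_1,t\rangle+\langle b_2,U(t)\rangle+\langle b_3,V(t)\rangle.$$
So its 3-jet at $t=0$ is a submersive function of $(c,b_1,b_2,b_3)$. By the implicit function theorem, on each $\mathcal M$ near $\mathcal M_0$ there is an $f$ near $f_0$ for which this 3-jet is zero.

The fourth derivatives of $G$ are close to those of $\|t\|^4$, so $G=\Theta(\|t\|^4)$ on a fixed neighborhood. Outside that neighborhood $f>0$ by compactness. Finally, replace $y$ by $y-Y(0)-DY(0)t$. Then $Y(t)=O(\|t\|^2)$, and (1) gives the claim. ∎

**LEMMA 9.** *Let $\mathcal M$ be as in Lemma 8 with $r\le k-3$, and let $j=\lfloor(k-r-1)/2\rfloor$. For small $\varepsilon$, some $(\varepsilon,\varepsilon/3)$-sample has $\Omega(\varepsilon^{-rj/2})$ exposed sets.*

*Proof.* The set $W=\{x\in\mathcal M:f(x)\le\kappa\varepsilon^2\}$ lies in the region $\|y\|=O(\sqrt\kappa\,\varepsilon)$. Fix $\kappa>0$ so small that $W$ is thin. Let $\kappa'>0$ be much smaller.

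In the ball $\|t\|\le\kappa'\sqrt\varepsilon$ take the points $t_1,\dots,t_m$ of a grid of spacing $\varepsilon\max\operatorname{lfs}$. Then $m=\Theta(\varepsilon^{-r/2})$. Let $p_i\in\mathcal M$ have coordinates
$$t=t_i,\qquad y=\big(\kappa'\varepsilon\xi_i,\ \kappa'\varepsilon\xi_i^2,\ \dots,\ \kappa'\varepsilon\xi_i^{k-r-1},\ \zeta_i\big),\qquad\xi_i=i/m.$$
At $\zeta_i=0$ we have $F<\kappa\varepsilon^2$, and at a large multiple of $\varepsilon$ we have $F>\kappa\varepsilon^2$. Choose $\zeta_i$ so that $f(p_i)=\kappa\varepsilon^2$. Complete the sample by Lemma 7. Then $f-\kappa\varepsilon^2$ vanishes at the $p_i$ and is positive at all other sample points.

Let $I$ be any set of $j$ indices. The polynomial $\prod_{i\in I}(\xi-\xi_i)^2$ has degree at most $k-r-1$. So it defines an affine function $\ell$ on $\mathbb R^d$ that vanishes at $p_i$ for $i\in I$ and is positive at the other $p_i$. The points indexed by $I$ are affinely independent, since they project to distinct points of a moment curve. For small $\theta>0$, the function $f-\kappa\varepsilon^2+\theta\ell$ exposes them. ∎

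*Proof of Theorem 1.1(ii).* For bounded $d$ the vertices alone give the claim, so let $d$ be large. Take the largest $r$ with $\binom{r+3}{3}\le d$. Then $(6d)^{1/3}-3<r\le k-3$. Lemma 9 gives the exponent
$$\frac{rj}{2k}\ge\frac r4\Big(1-\frac{r+2}{k}\Big).$$
This is $E_d-O(1)$, because $r^2=O(d^{2/3})=O(k)$. ∎

**Remark.** Without genericity, the worst-case exponent is at least $d/10-1$ for every $k$. Two examples show this.

First, use a patch with $F=\|y\|^2+\chi(t)$, where $\chi$ is zero on a small ball and positive outside it. The grid in Lemma 9 can then fill this ball. With $r=\lfloor k/2\rfloor$ the exponent becomes $rj/k\ge(k-5)/8$.

Second, let $j=\lfloor(d-k)/2\rfloor\ge1$ and take the product of the curve $(\cos\theta,\sin\theta,\dots,\cos j\theta,\sin j\theta)$ with a $(k-1)$-sphere. If the sample points have distinct angles, any $j$ of them span a face of the convex hull, cut out by $\prod_i(1-\cos(\theta-\theta_i))$. This gives exponent $j$.

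## 7 Ridges

In Sections 7–9, $\mathcal M$ is a hypersurface. In this section we describe the spheres near a contact $(f_0,x_0)$ of corank one.

Put the origin at $x_0$, and scale each $f$ near $f_0$ so that $f-f_0$ is a linear combination of $1$, $t$, the components of $y$, and $\|x\|^2$. For a point $p=(t_1,y_1)$ near $x_0$ and a small $h$, set
$$t_2=t_1+h,\qquad\bar t=t_1+h/2,\qquad w(t)=(t-t_1)(t-t_2).$$
Hermite interpolation gives
$$G(t)=\ell(t)+w(t)\big(\alpha+\beta(t-\bar t)\big)+O\big(w(t)^2\big),\tag{4}$$
where $\ell$ is the linear interpolant of $G$ at $t_1$ and $t_2$. The numbers $\alpha$ and $\beta$ are combinations of divided differences and are smooth in $(f,t_1,h)$. At $h=0$ they equal $G''(t_1)/2$ and $G'''(t_1)/6$.

The map $f\mapsto(F(p),\nabla F(p),\alpha)$ has an invertible derivative at $f=f_0$, $p=x_0$, $h=0$. Indeed, the terms $1,t,y$ control $F(p)$ and $\nabla F(p)$, while $\|x\|^2$ leaves them fixed and changes $\alpha$ at unit rate. So the map has a unique zero $f_{p,h}$ near $f_0$, which is smooth in $(p,h)$, and
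$$\|f-f_{p,h}\|=O\big(|F(p)|+\|\nabla F(p)\|+|\alpha|\big).\tag{5}$$
Let $\Psi(p,h)$ be the value of $\beta$ for $f_{p,h}$. The *ridge* is the set where $\Psi(p,0)=0$. The contact is *regular* if $\nabla_p\Psi(x_0,0)\ne0$.

**LEMMA 10.** *Suppose that $G\ge0$, that $G(t_1)$ and $G(t_2)$ are $O(\varepsilon^2)$, and that $h/\varepsilon$ exceeds a large constant. Then $\alpha$ and $\beta$ are $O(\varepsilon/h)$.*

*Proof.* We have $\ell(t)=O\big(\varepsilon^2(1+|t-\bar t|/h)\big)$.

Case 1: $h^2\ge8\varepsilon$. Let $\sigma_\pm=(h^2/4\pm\varepsilon)^{1/2}$. Evaluate (4) at $\bar t\pm\sigma_+$, where $w=\varepsilon$, and at $\bar t\pm\sigma_-$, where $w=-\varepsilon$. We get
$$\alpha-|\beta|\sigma_+\ge-O(\varepsilon),\qquad\alpha+|\beta|\sigma_-\le O(\varepsilon).$$
Hence $\alpha=O(\varepsilon)$ and $\beta=O(\varepsilon/h)$.

Case 2: $h^2<8\varepsilon$. Let $\rho=\varepsilon/h$, so that $h<8\rho$. Evaluating (4) at $\bar t$ gives $\alpha\le O(\rho^2)$. At $\bar t\pm8\rho$ we have $w=\Theta(\rho^2)$ and $\ell=O(\rho^4)$, which gives $\alpha-8|\beta|\rho\ge-O(\rho^2)$. Hence $\alpha=O(\rho^2)$ and $\beta=O(\rho)$. ∎

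## 8 Dimension Four

In this section we prove Theorem 1.2(i) by counting edges. The case $d=3$ is due to Attali, Boissonnat and Lieutier [5].

**LEMMA 11.** *On a generic hypersurface with $d\le4$, every contact has corank at most one, every contact of corank one is regular, and no $f\in\mathcal K$ has two contacts of corank one.*

*Proof.* The first claim follows from Lemma 4.

A contact of corank one satisfies two conditions beyond tangency, namely $G''(0)=G'''(0)=0$. The $k$ components of $\nabla_p\Psi(x_0,0)$ are nonzero multiples of the coefficients of $t^4$ and $t^3y_i$ in $F$, plus terms that depend on $f_0$ and the 3-jet of $\mathcal M$. So an irregular contact satisfies $k+2>d$ independent conditions, and Lemma 2 excludes it.

Two contacts of corank one impose $2(k+3)$ independent conditions. The two points and $f$ have $2k+d+1<2(k+3)$ parameters. By multijet transversality [11], a dense set of hypersurfaces has no such pair. For openness, consider a limit of such pairs. Given the first claim, it is either another such pair or a single contact at which $G$ has a zero of order at least eight. The latter takes six conditions beyond tangency, so Lemma 2 excludes it. ∎

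**LEMMA 12.** *If $\mathcal M$ has the properties in Lemma 11, then $P(S)$ has $O(n\log n)$ edges.*

*Proof.* Each edge $pq$ lies in some $N(f)$. By compactness it suffices to count the edges for which $(f,p,q)$ is near a fixed triple $(f_0,x_0,x_1)$, where $(f_0,x_0)$ and $(f_0,x_1)$ are contacts.

Case 1: $x_0\ne x_1$. We may assume that $x_1$ has corank zero. Fix $p$. The functions whose value and gradient on $\mathcal M$ vanish at $p$ form a plane, spanned by $\|x-p\|^2$ and some $f_p$ near $f_0$. By Lemma 1(ii), after scaling,
$$f=f_p+\mu\|x-p\|^2+O(\varepsilon)$$
for a small $\mu$. The minimum of $f$ on $\mathcal M$ near $x_1$ is $O(\varepsilon^2)$. The corresponding minimum of $f_p+\mu\|x-p\|^2$ increases with $\mu$ at rate $\Omega(1)$. So $p$ determines $\mu$, and hence $f$, up to $O(\varepsilon)$. As the minimum is nondegenerate, $p$ determines $q$ up to $O(\varepsilon)$. This case gives $O(n)$ edges.

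Case 2: $x_0=x_1$. There are $O(n)$ edges of length $O(\varepsilon)$. By (1), it remains to consider corank one, with $p=(t_1,y_1)$, $q=(t_1+h,y_2)$, and $h/\varepsilon$ larger than a large constant. Lemmas 1 and 10 and equation (5) give
$$\|f-f_{p,h}\|=O(\varepsilon/h),\qquad\Psi(p,h)=O(\varepsilon/h).$$

Let $i=\lfloor h/\varepsilon\rfloor=O(1/\varepsilon)$. Then $\Psi(p,i\varepsilon)=O(1/i)$. By regularity, this confines $p$ to a strip in $\mathcal M$ of width $O(1/i)$, which holds $O(n/i)$ sample points.

Given $p$ and $i$, we know $f$ up to $O(\varepsilon/h)$ and $h$ up to $\varepsilon$. Since $Y'$ is Lipschitz in $f$, we know $Y(t_1+h)-Y(t_1)$ up to $O(\varepsilon)$. This difference equals $y_2-y_1+O(\varepsilon)$. So there are $O(1)$ choices of $q$. Summing $O(n/i)$ over $i$ gives $O(n\log n)$. ∎

By the Dehn–Sommerville relations [16], the number of faces of a simplicial polytope of dimension at most five is bounded by a constant times its number of vertices and edges. Theorem 1.2(i) follows.

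## 9 Dimension Five and Above

Call a contact $(f_0,x_0)$ *ordinary* if $f_0$ has $a>0$, its only zero on $\mathcal M$ is $x_0$, the corank is one, and $G''''(0)>0$.

At an ordinary contact, (5) shows that $f_{p,0}=f_0+O(t^2)$ for $p=(t,Y(t))$. So $\partial_t\Psi(x_0,0)=G''''(0)/6\ne0$. The ridge therefore consists of points $x_z=(T(z),z)$, for small $z\in\mathbb R^{d-2}$. Let $f_z=f_{x_z,0}$, and let $F_z$ and $Y_z$ be its functions $F$ and $Y$. By (1),
$$F_z(t,y)=\Theta\big((t-T(z))^4+\|y-Y_z(t)\|^2\big)\tag{6}$$
near $x_0$, and $f_z=\Omega(1)$ on the rest of $\mathcal M$. Since $Y_z(T(z))=z$ and $Y_0'(0)=0$, in a small neighborhood we have
$$\|Y_z(t)-Y_{z'}(t)\|\ge\tfrac12\|z-z'\|,\qquad\|Y_z'(t)\|\le1.\tag{7}$$

**LEMMA 13.** *A generic convex hypersurface of positive curvature has an ordinary contact. So does every ellipsoid with distinct axis lengths.*

*Proof.* The equations above can still be solved after a small perturbation of $\mathcal M$, so having an ordinary contact is an open condition.

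For density, take a point $x_0$ at which the largest principal curvature attains its maximum. By Blaschke's rolling theorem [14], the inner tangent ball of that curvature lies in the convex body. This gives a contact of positive corank. Let $t$ be one coordinate along its kernel, and let $y$ be the others. Choose a smooth $\chi\ge0$ on $\mathcal M$ that vanishes only at $x_0$ and equals $t^4+\|y\|^2$ nearby. Push $\mathcal M$ radially away from the center of the ball so that $F$ becomes $F+\theta\chi$. For every small $\theta>0$ the contact is then ordinary.

On an ellipsoid with semiaxes $a_1>\dots>a_d$, the function
$$\Big(1-\frac{a_d^2}{a_1^2}\Big)(x_1-a_1)^2+\sum_{1<i<d}\Big(1-\frac{a_d^2}{a_i^2}\Big)x_i^2$$
agrees with $\|x\|^2$ plus an affine function. It has an ordinary contact at $(a_1,0,\dots,0)$. ∎

**LEMMA 14.** *Let $d\ge5$ and $j=\lceil d/2\rceil$. If $\mathcal M$ has an ordinary contact, then for small $\varepsilon$ some $(\varepsilon,\varepsilon/3)$-sample has $\Omega(\varepsilon^{-(d-2)-j/2})$ exposed sets.*

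*Proof.* Let $z$ range over a grid of spacing $A\varepsilon$ in a small fixed ball, where $A$ is a large constant. Define the *needle*
$$W_z=\{x\in\mathcal M:f_z(x)\le2\kappa\varepsilon^2\}.$$
By (6), it lies in the region $\|y-Y_z(t)\|=O(\sqrt\kappa\,\varepsilon)$. By (7), we can fix $A$ and $\kappa$ so that distinct needles are at least $\varepsilon\max\operatorname{lfs}$ apart and their union is thin.

*Rescaling.* Put $t=T(z)+\sqrt\varepsilon\,\tau$ and $y=Y_z(t)+\varepsilon\eta$. As $\varepsilon$ and $z$ tend to zero, $f_z/\varepsilon^2$ converges, with all derivatives on bounded sets, to $c\tau^4$ plus a positive definite quadratic form in $\eta$, where $c>0$. After a linear change of $\eta$ the limit is $c\tau^4+\|\eta\|^2$.

Consider the following $d+1$ members of $\mathcal F$:
$$1,\qquad\frac{t-T(z)}{\sqrt\varepsilon},\qquad\frac{\|x-x_z\|^2}{\varepsilon},\qquad\frac{y-z-Y_z'(T(z))\,(t-T(z))}{\varepsilon}.$$
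Fixed linear combinations $e_0,\dots,e_d$ of them converge in the same sense to $1,\tau,\tau^2,\eta_1,\dots,\eta_{d-2}$. By (6), and since $f_z=\Omega(1)$ away from $x_0$,
$$|e_i|=O(1+f_z/\varepsilon^2)\quad\text{on all of }\mathcal M.\tag{8}$$

*The points.* Define a curve near $\tau=0$ by
$$(\eta_2,\dots,\eta_{d-2})=(\tau^3,\tau^5,\tau^6,\dots,\tau^d),\qquad\eta_1=\Big(\kappa+\tau^{2j}-c\tau^4-\sum_{i\ge2}\eta_i^2\Big)^{1/2}.$$
Along this curve, $g=f_z/\varepsilon^2-\kappa$ converges to $\tau^{2j}$. Also $\eta_1=\sqrt\kappa-c\tau^4/(2\sqrt\kappa)+O(\tau^6)$, which supplies the missing power $\tau^4$. So we can select $2j$ of the $e_i$, call them $b_1,\dots,b_{2j}$, whose limits along the curve have linearly independent $(2j-1)$-jets at $0$.

Let $J$ be a short fixed interval about $0$. For each $z$, place points on the curve at values of $\tau\in J$ spaced $A\sqrt\varepsilon$ apart. This puts $\Theta(\varepsilon^{-1/2})$ points in $W_z$, at mutual distances at least $A\varepsilon$. Complete the sample by Lemma 7, avoiding all needles.

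*The simplices.* Choose any $j$ points of one needle, with parameters $\tau_1,\dots,\tau_j$. We seek $\sum c_ib_i$ that agrees with $g$ along the curve in value and derivative at these parameters. Write these conditions in terms of divided differences. As $|J|$, $z$ and $\varepsilon$ tend to zero, the matrix tends to the invertible matrix of jets, and the right side tends to zero. So there is a unique solution, and the $c_i$ tend to zero uniformly in the choice of points.

Consequently the derivative of order $2j$ of $g-\sum c_ib_i$ along the curve is positive on $J$. By the Hermite remainder formula, this function equals $\prod_l(\tau-\tau_l)^2$ times a positive factor. Thus
$$f=f_z-\varepsilon^2\Big(\kappa+\sum c_ib_i\Big)$$
vanishes at the chosen points and is positive at the other sample points of $W_z$. By (8) and the smallness of the $c_i$, it is also positive on $\mathcal M\setminus W_z$. Its leading coefficient differs from that of $f_z$ by $O(\varepsilon)$, so it is positive.

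Since the interpolation matrix is invertible, the lifted points are affinely independent. The points lie on one sphere, so they are affinely independent too. Hence they are exposed. There are $\Theta(\varepsilon^{-(d-2)})$ needles, each with $\Theta(\varepsilon^{-j/2})$ such sets. ∎

As $n=\Theta(\varepsilon^{-(d-1)})$, Lemmas 13 and 14 prove Theorem 1.2(ii).

## 10 Improvement by Weights

In this section we prove Theorem 1.3. Exponential shifts were used for graph decompositions by Miller, Peng and Xu [13]. Balancing a volume against a dual volume is inspired by the work of Arya, Arya, da Fonseca and Mount [3] on approximating polytopes.

Let $S^+$ consist of $S$ and the corners. Let $w_p$ be the squared weight of $p$, with mean $\lambda=\varepsilon^2/\ln^2n$. The power of a point $c$ with respect to $p$ is $\|c-p\|^2-w_p$. A $d$-simplex $\sigma$ is weighted Delaunay if its vertices all attain the least power at some point $c_\sigma$, its orthocenter. Almost surely these simplices form a triangulation, so it suffices to count them.

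Weight property $[\omega]$ requires $\sqrt{w_p}$ to be at most $\omega$ times the distance from $p$ to its nearest neighbor. Except with probability smaller than any power of $1/n$, all $w_p$ are at most $\varepsilon^2/\sqrt{\ln n}$. The exceptional event contributes $o(1)$ to the expected size, so we count only outside it. There the weight property holds for large $n$, every simplex has a vertex in $S$, and the corners confine all orthocenters to a fixed cube $Q$.

**LEMMA 15.** *For any measurable $Z\subset Q$, the expected sum of $1/\operatorname{vol}(\sigma)$ over the weighted Delaunay $d$-simplices with $c_\sigma\in Z$ is $O(\lambda^{-d}\operatorname{vol}Z)$.*

*Proof.* For fixed $c$, let $H_p(\xi)$ be the probability that the power of $c$ with respect to $p$ is at most $\xi$. Then $H_p'\le H_p/\lambda$. Put $H=\sum_pH_p$.

For a nondegenerate $\sigma$, the change of variables $w_p=\|c-p\|^2-\xi$, $p\in\sigma$, has Jacobian $2^dd!\operatorname{vol}(\sigma)$. So the expected sum is at most
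$$2^dd!\int_Z\int_{\mathbb R}\sum_\sigma\prod_{p\in\sigma}H_p'\prod_{q\notin\sigma}(1-H_q)\,d\xi\,dc.$$
The integrand is at most $(H')^{d+1}e^{d+1-H}\le\lambda^{-d}H^dH'e^{d+1-H}$. Its integral over $\xi$ is $O(\lambda^{-d})$. ∎

Suppose that the simplices with orthocenter in $Z$ have total volume at most $V$. By Lemma 15 and the Cauchy–Schwarz inequality, their expected number is
$$O\big((\lambda^{-d}\,V\operatorname{vol}Z)^{1/2}\big).\tag{9}$$
Taking $Z=Q$ and $V=O(1)$ gives $O(n^{d/k}\log^dn)$.

**Hypersurfaces.** Now let $k=d-1$. Let $S_c$ be the set of points of $S^+$ whose squared distance from $c$ exceeds the least such value by at most $\varepsilon^2$. The vertices of $\sigma$ lie in $S_{c_\sigma}$. For each power of two $\rho$, let $Z_\rho$ be the set of $c\in Q$ with $\rho\le\operatorname{diam}S_c<2\rho$. Only $O(\log n)$ values of $\rho$ occur.

A simplex with orthocenter in $Z_\rho$ has diameter less than $2\rho$. If it uses a corner, then $\rho=\Omega(1)$. Otherwise it lies within $O(\rho^2)$ of $\mathcal M$. So we may take $V=O(\rho^2)$.

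It remains to bound $\operatorname{vol}Z_\rho$. For $p\in S_c$ and $p'\in S_{c'}$, adding the defining inequalities gives
$$\langle p-p',c-c'\rangle\ge-\varepsilon^2.\tag{10}$$
Divide the range of each coordinate on $S^+$ into $O(1/\rho)$ intervals of length $\rho/(2\sqrt d)$. For each $c\in Z_\rho$, the projection of $\operatorname{conv}S_c$ to some axis $i$ covers one of these intervals. Suppose that $c$ and $c'$ lie on a line parallel to axis $i$ and that their projections cover the same interval. Choosing $p$ and $p'$ on opposite sides of it in (10) gives $\|c-c'\|=O(\varepsilon^2/\rho)$. Summing over intervals and axes, we obtain $\operatorname{vol}Z_\rho=O(\varepsilon^2/\rho^2)$.

By (9), each $\rho$ contributes $O(\lambda^{-d/2}\varepsilon)=O(n\log^dn)$ simplices in expectation. Summing over $\rho$ completes the proof of Theorem 1.3. ∎
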